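# Overparameterization from Computational Constraints: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Can limits on computation force a learner to output a large model? Garg, Jha, Mahloujifar, Mahmoody and Wang [NeurIPS 2022] showed that they can, if one-way functions exist. On one of their tasks, efficient learners need far more parameters than unbounded ones, and need more again in order to be robust. On another, a tiny model resists every efficient attacker, while only a large model resists an unbounded one.

We give a short proof of both results. All three lower bounds follow from one Cauchy–Schwarz estimate, and security against efficient attackers reduces directly to inverting the one-way function. The proof needs no samplers, entropy lemmas, signatures or list decoding. It also determines the three model sizes up to an additive constant.

## 1 Introduction

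Successful models often have many more parameters than their tasks seem to require. Bubeck and Sellke [BS21] identified robustness as one possible cause. Garg, Jha, Mahloujifar, Mahmoody and Wang [GJMMW22] identified another: the running times of the learner and the attacker can each change the necessary model size by an arbitrary polynomial factor, even when the instances are short.

Their proof, the only one we know of, has many components. It uses average min-entropy, entropy-preserving samplers and the leftover hash lemma. The bound for robust learning adds a masking lemma for small-bias distributions and an analysis of noisy Reed–Solomon codewords. The separation between attackers adds digital signatures and Guruswami–Sudan list decoding. This raises the following question.

> *Do these separations have an elementary proof that gives up none of their strength?*

### 1.1 Our results

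We show that they do. We keep the learning model of [GJMMW22], in which a parameter is a bit, and their metric, the Hamming distance over symbols of $\Theta(\log\lambda)$ bits. Section 3.1 has the definitions.

**Theorem 1 (Main result).** *Assume that one-way functions exist, and let $n<\alpha<\beta$ be arbitrary polynomials in $\lambda$, with fractional powers allowed. There are two learning tasks, each with instances of $\Theta(n)$ bits and a budget equal to a constant fraction of the symbols, such that the following hold.*

- ***Part 1.*** *For the first task:*
  - *An unbounded learner learns robustly with $2\lambda$ parameters.*
  - *An efficient learner learns with $\alpha$ parameters, but none with $\alpha-4$ parameters has error at most $1/3$.*
  - *An efficient learner learns robustly with $\beta$ parameters, but none with $\beta-4$ parameters has robust error at most $1/3$.*
- ***Part 2.*** *For the second task:*
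  - *An efficient learner with no samples and no parameters has negligible error against efficient attackers.*
  - *Against unbounded attackers, an efficient learner succeeds with $\alpha$ parameters, but no learner at all with $\alpha-4$ parameters has robust error at most $1/3$.*

*In each lower bound, a deficit of $\omega(\log\lambda)$ parameters in place of $4$ forces error $1/2-\mathsf{negl}(\lambda)$.*

This implies the main theorem of [GJMMW22]. The formal lower bounds proved there are $\alpha/2$, $\Omega(\beta/\log\lambda)$ and $\alpha/2$, respectively. Section 2 describes our ideas, and Sections 4 and 5 prove the two parts.

**What we use and what we borrow.** We use three standard results without proof: pseudorandom generators from one-way functions (for Part 1 only), unique decoding of Reed–Solomon codes, and the construction of $\mathbb F_{2^k}$.

The overall plan comes from [GJMMW22]. We mask the label with a long secret, make the secret pseudorandom in Part 1, and add a second, computationally protected route to the label in Part 2. Döttling et al. [DGBM20] had earlier used long keys to force robust models to be large. An exposed bit that the attacker can erase appears in Bubeck et al. [BLPR19], and Degwekar, Nakkiran and Vaikuntanathan [DNV19] combine it with an encoded masked label. Certifying only the label $1$, with error-corrected verification data, goes back to Garg et al. [GJMM20].

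Our mask is the powering construction of Alon et al. [AGHP92], and Lemma 5 is the usual argument for the Johnson bound. The polynomials in Lemma 3 are a known way to place many Reed–Solomon codewords in one ball; see [KM19] and the locally dense codes of [DMS03]. Our contribution is a pair of constructions for which these elementary facts suffice.

**Limitations.** Like the original tasks, ours are artificial. They do not show that natural learning problems behave in this way.

## 2 Technical overview

### 2.1 Bounded vs. unbounded learners

We attach to each long string $P$ a Boolean function $g_P$ on short inputs $u$. These functions are linear in $P$, so Gaussian elimination learns them. They are also nearly orthogonal, so one model can predict only a few of them. Predicting $g_P$ for a random $P$ therefore takes about $|P|$ parameters. An efficient learner cannot do better when $P$ is pseudorandom, whereas an unbounded learner stores the seed.

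**Adding robustness.** Write $[z]$ for an error-correcting encoding of $z$. For a random bit $b$, we use the instance $(b,[u,\,b\oplus g_Q(u)])$ with label $b\oplus g_P(u)$. On clean instances a model needs only $P$. Once the attacker erases the exposed copy of $b$, the model must also remove the mask $g_Q(u)$, and $Q$ can be much longer than $P$.

### 2.2 Bounded vs. unbounded attackers

Now the label is $b$, and the encoded part of the instance also contains $y=F(w)$ for a one-way function $F$. A second block holds an encoding of $w$ if $b=1$, and zeros if $b=0$. The small model answers $1$ exactly when it finds a preimage of $y$ in that block.

**A sparse encoding.** For budget $k$, we encode $w$ by a word that survives $k$ errors and yet has only $2k$ nonzero symbols. No attacker can remove the preimage, and an efficient attacker cannot supply one. An unbounded attacker, however, can move from either label to the same word, halfway between zero and the encoding of $w$. The only remaining trace of $b$ is then the masked bit $b\oplus g_P(u)$, which a small model cannot read.

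## 3 Preliminaries

Logarithms are binary, and $\mathsf{HD}$ denotes Hamming distance. The sizes $n,\alpha,\beta$ are integers of order $\lambda^{\Theta(1)}$, computable in time $\mathsf{poly}(\lambda)$. We write $\mathsf{negl}(\lambda)$ for $\lambda^{-\omega(1)}$. All statements concern sufficiently large $\lambda$. Throughout,

$$k=\lceil n/\log n\rceil,\qquad q=\text{the least prime above }6k,\qquad \delta=\beta/2^k=\mathsf{negl}(\lambda).$$

Instances consist of $\Theta(k)$ symbols of $\mathbb F_q$, hence of $\Theta(n)$ bits, and the budget is $k$ symbols. The proofs work unchanged with $k=n$, which gives $\Theta(n)$ symbols as in the formal constructions of [GJMMW22].

### 3.1 Learners and attackers

For each $\lambda$, a *task* specifies an instance space, a set $\mathcal D$ of distributions on it, and a set $\mathcal H$ of Boolean functions on it. A *learner* receives independent samples $(x,h(x))$ with $x\leftarrow D$, for unknown $D\in\mathcal D$ and $h\in\mathcal H$. It outputs a Boolean function $f$, the *model*, which need not belong to $\mathcal H$. The *risk* and *robust risk* of $f$ are

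$$\Pr_{x\leftarrow D}[f(x)\ne h(x)]\qquad\text{and}\qquad \Pr_{x\leftarrow D}[\exists x':\ \mathsf{HD}(x,x')\le k,\ f(x')\neq h(x)].$$

- The learner's *(robust) error* is the expected (robust) risk of its model, maximized over $D$ and $h$.
- The learner has *$p$ parameters* if, over all inputs and coins, it outputs at most $2^p$ different models for the given $\lambda$.
- The learner is *efficient* if its sample size and running time are polynomials in $\lambda$ and its models can be evaluated in polynomial time. The reductions of [GJMMW22] rely on the same conventions, since they draw the sample, run the learner and evaluate the model.
- An *efficient attacker* is a family of polynomial-size randomized circuits with a sampling oracle for $D$. Given $(x,h(x),f)$, it *wins* by producing $x'$ with $\mathsf{HD}(x,x')\le k$ and $f(x')\ne h(x)$. The error against it is its winning probability, maximized over $D$ and $h$.

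### 3.2 Cryptographic primitives

A polynomial-time function $F:\{0,1\}^k\to\{0,1\}^k$ is *one-way* if every efficient algorithm, given $F(w)$ for uniform $w$, finds a preimage with only negligible probability. Since attackers are circuit families, we allow inverters to be circuit families too. Appendix A treats the setting in which both are uniform.

By [HILL99], one-way functions yield a *pseudorandom generator* $G:\{0,1\}^\lambda\to\{0,1\}^\beta$. This is a polynomial-time function such that no efficient algorithm distinguishes $G(s)$, for uniform $s$, from a uniform string with non-negligible advantage. We write $G_\alpha(s)$ for the first $\alpha$ bits of $G(s)$, which are also pseudorandom.

### 3.3 Coding theory

**Fact 2 (Berlekamp–Welch; see [GS92]).** *Let $\ell+2k\le q$. A polynomial over $\mathbb F_q$ of degree less than $\ell$ can be recovered in polynomial time from its values at $1,\dots,\ell+2k$, even if up to $k$ of them are wrong.*

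For a bit string $z$ of length $\ell\le 4k$, let $[z]\in\mathbb F_q^{\ell+2k}$ list these values for the polynomial with coefficients $z$. Thus $z$ can be decoded from $[z]$ after any perturbation within the budget. A decoder that fails returns the all-zero string.

**Lemma 3 (Sparse encoding).** *There are polynomial-time maps $W:\{0,1\}^k\to\mathbb F_q^{3k}$ and $\mathsf{Dec}:\mathbb F_q^{3k}\to\{0,1\}^k$ such that every $W(w)$ has exactly $2k$ nonzero symbols, and $\mathsf{Dec}(z)=w$ whenever $\mathsf{HD}(z,W(w))\le k$.*

*Proof.* Let $W(w)$ list the values at $1,\dots,3k$ of

$$\pi_w(X)=\prod_{j=1}^k\bigl(X-(2j-w_j)\bigr).$$

Exactly $k$ of these points are roots, so $2k$ values are nonzero. The polynomial $\pi_w-X^k$ has degree less than $k$. Hence, after subtracting $i^k$ from the $i$th symbol of $z$, we recover $\pi_w$ by Fact 2 with $\ell=k$. Finally, $w_j=1$ exactly when $\pi_w(2j-1)=0$. ∎

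### 3.4 Nearly orthogonal functions

Identify $\mathbb F_{2^k}$ with $\mathbb F_2^k$ as a vector space; the field can be constructed in polynomial time [Sho90]. View $P\in\{0,1\}^\beta$ as the polynomial $P(X)=\sum_{i<\beta}P_iX^i$ over $\mathbb F_{2^k}$. Shorter strings are padded with zeros. For $u=(a,v)\in\mathbb F_{2^k}\times\mathbb F_2^k=\{0,1\}^{2k}$, define

$$g_P(u)=\langle P(a),v\rangle\in\mathbb F_2,\qquad \chi_P(u)=(-1)^{g_P(u)}.$$

The value $g_P(u)$ is efficiently computable and linear in $P$. For $P\neq P'$, averaging over $v$ and then counting roots gives

$$\mathbf E_u[\chi_P(u)\chi_{P'}(u)]=\Pr_a[P(a)=P'(a)]\le\delta. \tag{1}$$

We need two consequences of (1), one for the upper bounds and one for the lower bounds.

**Lemma 4 (Few samples suffice).** *Let $R\in\mathcal R\subseteq\{0,1\}^\beta$, and draw $m\ge3\log(|\mathcal R|/\varepsilon)$ pairs $(u,g_R(u))$ with independent uniform $u$. With probability at least $1-\varepsilon$, the only member of $\mathcal R$ consistent with them is $R$. If $\mathcal R=\{0,1\}^N$, a consistent member can be found in polynomial time.*

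*Proof.* By (1), any other member agrees with one pair with probability at most $(1+\delta)/2\le 3/4<2^{-1/3}$. Some other member therefore agrees with all pairs with probability at most $|\mathcal R|2^{-m/3}\le\varepsilon$. Each pair is a linear equation in $R$, so the last claim follows by Gaussian elimination. ∎

On inputs with no consistent member, our learners use a fixed member of $\mathcal R$. Their parameter bounds thus hold on all inputs.

Put $\gamma(d)=\frac12-\frac12\cdot 2^{-d/2}$. Then $\gamma(4)=3/8>1/3$, and $\gamma(d)=1/2-\mathsf{negl}(\lambda)$ for $d=\omega(\log\lambda)$.

**Lemma 5 (Few models do not suffice).** *Let $P$ be uniform in $\mathcal P\subseteq\{0,1\}^\beta$. Let $\varphi$ be chosen, with any dependence on $P$, from a fixed set $\Phi$ of at most $2^{-d}|\mathcal P|$ Boolean functions. Let $u$ be uniform and let $\rho$ be any random variable, with $u$, $\rho$ and $(P,\varphi)$ mutually independent. Then*

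$$\Pr[\varphi(u,\rho)\ne g_P(u)]\ \ge\ \tfrac12-\tfrac12\sqrt{2^{-d}+\delta}\ \ge\ \gamma(d)-\mathsf{negl}(\lambda).$$

*Proof.* We may assume that $\varphi$ is the member of $\Phi$ that best predicts $g_P$, with ties broken in a fixed way. This partitions $\mathcal P$ into at most $|\Phi|$ nonempty cells $C$, each with its own predictor $\varphi_C$. By Cauchy–Schwarz and (1),

$$\mathbf E_{u,\rho}\Bigl[(-1)^{\varphi_C(u,\rho)}\cdot\frac1{|C|}\sum_{P\in C}\chi_P(u)\Bigr]
\le\sqrt{\frac1{|C|^2}\sum_{P,P'\in C}\mathbf E_u[\chi_P(u)\chi_{P'}(u)]}
\le\sqrt{\frac1{|C|}+\delta}.$$

Average over the cells with weights $|C|/|\mathcal P|$. The left side becomes $1-2\Pr[\varphi(u,\rho)\neq g_P(u)]$. By concavity, the right side becomes at most $\sqrt{|\Phi|/|\mathcal P|+\delta}$. ∎

## 4 Bounding the learner can enlarge the model

This section proves Part 1 of Theorem 1.

**Construction 6.** The instance space is $\mathbb F_q^{4k+2}$, and the budget is $k$.

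- For $Q\in\{0,1\}^\beta$, the distribution $D_Q$ draws $b\in\{0,1\}$ and $u\in\{0,1\}^{2k}$ uniformly and outputs
$$x=(b,\ [u,c]),\qquad\text{where } c=b\oplus g_Q(u).$$
- For $P\in\{0,1\}^\alpha$, the function $h_P$ reads $b$ from the first symbol (treating any nonzero symbol as $1$), decodes $u$, and outputs $b\oplus g_P(u)$.
- The task has $\mathcal D=\{D_{G(s)}:s\in\{0,1\}^\lambda\}$ and $\mathcal H=\{h_{G_\alpha(t)}:t\in\{0,1\}^\lambda\}$.

**Theorem 7 (Upper bounds).** *For Construction 6, each of the following learners has $p$ parameters and uses $\lceil3(p+\log(1/\varepsilon))\rceil$ samples:*

1. *an efficient learner with $p=\alpha$ and error at most $\varepsilon$;*
2. *an efficient learner with $p=\beta$ and robust error at most $\varepsilon$;*
3. *an unbounded learner with $p=2\lambda$ and robust error at most $\varepsilon$.*

**Theorem 8 (Lower bounds).** *For Construction 6:*

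1. *every efficient learner with $\alpha-d$ parameters has error at least $\gamma(d)-\mathsf{negl}(\lambda)$;*
2. *every efficient learner with $\beta-d$ parameters has robust error at least $\gamma(d)-\mathsf{negl}(\lambda)$, and an efficient attacker already causes this error.*

### 4.1 Proof of Theorem 7

Each sample reveals $u$ and $g_P(u)=b\oplus h_P(x)$. The first learner recovers $P$ by Lemma 4 with $\mathcal R=\{0,1\}^\alpha$, and outputs $h_P$.

For the other two, let $R=P\oplus Q$. By linearity, every $x$ in the support of $D_Q$ satisfies

$$h_P(x)=c\oplus g_P(u)\oplus g_Q(u)=c\oplus g_R(u). \tag{2}$$

So each sample reveals $g_R(u)$. Moreover, the model $f_R$ that decodes $(u,c)$ and outputs $c\oplus g_R(u)$ has robust risk zero. Both learners recover $R$ by Lemma 4 and output $f_R$. The efficient learner takes $\mathcal R=\{0,1\}^\beta$. The unbounded learner searches $\mathcal R=\{G_\alpha(t)\oplus G(s):s,t\in\{0,1\}^\lambda\}$, which has at most $2^{2\lambda}$ members. ∎

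### 4.2 Proof of Theorem 8

Let $L$ be the learner. Given arbitrary strings $P$ and $Q$, the following experiment runs in polynomial time. Train $L$ on samples from $D_Q$ labeled by $h_P$, obtaining a model $f$, and then draw a fresh instance $x=(b,[u,c])$ from $D_Q$.

**Item 1.** Fix $Q=G(0^\lambda)$ and let $P$ be uniform in $\{0,1\}^\alpha$. Define

$$\varphi_f(u,b)=f\bigl(b,[u,\,b\oplus g_Q(u)]\bigr)\oplus b.$$

Then $f(x)\ne h_P(x)$ exactly when $\varphi_f(u,b)\ne g_P(u)$. The functions $\varphi_f$ lie in a fixed set of size at most $2^{\alpha-d}$. By Lemma 5 with $\rho=b$, this event has probability at least $\gamma(d)-\mathsf{negl}(\lambda)$.

The event can be tested in polynomial time. Its probability therefore changes only negligibly when $P$ is replaced by $G_\alpha(t)$ for uniform $t$. Some $t$ attains at least the average, and the corresponding pair $(D_Q,h_P)$ belongs to the task.

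**Item 2.** The attacker erases the first symbol, producing $x'=(0,[u,c])$. Fix $P=G_\alpha(0^\lambda)$ and let $Q$ be uniform in $\{0,1\}^\beta$. Define

$$\varphi_f(u,c)=f\bigl(0,[u,c]\bigr)\oplus c\oplus g_P(u).$$

By (2), $f(x')\neq h_P(x)$ exactly when $\varphi_f(u,c)\ne g_Q(u)$. The functions $\varphi_f$ lie in a fixed set of size at most $2^{\beta-d}$. Since $b$ is a fresh uniform bit, $(u,c)$ is uniform conditioned on any value of $(Q,f)$. Lemma 5, applied to $Q$ with $\rho=c$, shows that the attacker wins with probability at least $\gamma(d)-\mathsf{negl}(\lambda)$.

This event can also be tested in polynomial time. As before, we replace $Q$ by $G(s)$ at negligible cost and fix a seed $s$ that attains at least the average. ∎

## 5 Bounding the attacker can shrink the model

This section proves Part 2 of Theorem 1.

**Construction 9.** Let $F:\{0,1\}^k\to\{0,1\}^k$ be one-way, and let $W$ be the encoding of Lemma 3. The instance space is $\mathbb F_q^{5k+1}\times\mathbb F_q^{3k}$, and the budget is $k$.

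- The set $\mathcal D$ contains a distribution $D_P$ for each $P\in\{0,1\}^\alpha$. It draws $b\in\{0,1\}$, $u\in\{0,1\}^{2k}$ and $w\in\{0,1\}^k$ uniformly and outputs
$$x=\bigl([F(w),u,c],\ b\cdot W(w)\bigr),\qquad\text{where } c=b\oplus g_P(u).$$
- The set $\mathcal H$ contains one function $h$, which outputs $1$ exactly when the second block is nonzero. Thus $h(x)=b$.

**Theorem 10 (Efficient attackers).** *For Construction 9, a single polynomial-time model has negligible error against every efficient attacker. The learner that always outputs it needs no samples and no parameters.*

**Theorem 11 (Unbounded attackers).** *For Construction 9, every learner with $\alpha-d$ parameters has robust error at least $\gamma(d)-\mathsf{negl}(\lambda)$, whatever its running time and sample size. An efficient learner with $\alpha$ parameters has robust error at most $\varepsilon$ from $\lceil 3(\alpha+\log(1/\varepsilon))\rceil$ samples.*

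### 5.1 Proof of Theorem 10

The model $f^*$ decodes $(y,u,c)$ from the first block. It outputs $1$ exactly when the second block $z$ satisfies $F(\mathsf{Dec}(z))=y$.

After any perturbation within the budget, the decoded $y$ equals $F(w)$. If $b=1$, then $\mathsf{Dec}(z)=w$ by Lemma 3, so $f^*$ is correct. An attacker can therefore win only when $b=0$ and $\mathsf{Dec}(z)$ is a preimage of $y$.

Suppose an efficient attacker wins with probability $\eta$ on some $D_P$. We build an inverter with $P$ hardwired. Given $y=F(w)$ for uniform $w$, it draws $u$ and forms

$$x=\bigl([y,u,g_P(u)],\ 0^{3k}\bigr),$$

which has exactly the distribution of $D_P$ conditioned on $b=0$. It runs the attacker on $(x,0,f^*)$, using $P$ to answer sampling queries, and applies $\mathsf{Dec}$ to the second block of the result. This inverts $F$ with probability at least $2\eta$. Since $k=\lambda^{\Theta(1)}$, the inverter has size $\mathsf{poly}(k)$, and so $\eta=\mathsf{negl}(\lambda)$. ∎

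### 5.2 Proof of Theorem 11

Let $M(w)$ be $W(w)$ with its first $k$ nonzero symbols set to zero. Since $W(w)$ has $2k$ nonzero symbols, $M(w)$ is at distance $k$ from both $W(w)$ and $0^{3k}$. Hence, for either value of $b$,

$$x'=\bigl([F(w),u,c],\ M(w)\bigr)$$

is a permitted perturbation of $x$.

Let $P$ be uniform in $\{0,1\}^\alpha$, let $f$ be the model learned on $D_P$, and let $x$ be a fresh instance. Define

$$\varphi_f\bigl(u,(c,w)\bigr)=f\bigl([F(w),u,c],\,M(w)\bigr)\oplus c.$$

Then $f(x')\ne b$ exactly when $\varphi_f(u,(c,w))\ne g_P(u)$. The functions $\varphi_f$ lie in a fixed set of size at most $2^{\alpha-d}$, and $(u,c,w)$ is uniform conditioned on any value of $(P,f)$. By Lemma 5 with $\rho=(c,w)$, the expected robust risk is at least $\gamma(d)-\mathsf{negl}(\lambda)$ on average over $P$, and hence for some $P$.

For the upper bound, each sample reveals $g_P(u)=b\oplus c$. The learner recovers $P$ by Lemma 4 and outputs the model that decodes $(u,c)$ and returns $c\oplus g_P(u)$. This model has robust risk zero. ∎

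Theorems 7, 8, 10 and 11, with $d=4$ or $d=\omega(\log\lambda)$, together prove Theorem 1.

## A Supplementary material: uniform security

The proof of Theorem 10 hardwires a worst-case distribution into the reduction, as does the corresponding proof in [GJMMW22]. All our other reductions are uniform. Suppose now that $F$ is one-way only against uniform algorithms, and that attackers are uniform as well. We show that Part 2 still holds, at the cost of one parameter.

Enumerate the probabilistic oracle machines with polynomial clocks as $A_1,A_2,\dots$. Let $\eta_j(P)$ be the probability that $A_j$ wins against $f^*$ on $D_P$, and let $\bar\eta_j$ be its mean over $P$. The inverter of Section 5.1 becomes uniform if it draws $P$ itself and guesses $\lambda$ among the polynomially many values compatible with $k$. Hence each $\bar\eta_j$ is negligible.

Keep in $\mathcal D$ only those $D_P$ with $\eta_j(P)\le2\lambda\bar\eta_j$ for all $j\le\lambda$. Theorem 10 then holds for every uniform attacker. By Markov's inequality and a union bound, at least half of the strings $P$ remain. Taking them as $\mathcal P$ in Lemma 5 proves Theorem 11 with $\alpha-d-1$ in place of $\alpha-d$.
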